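# Treewidth Lower Bounds for Numerically Stable Division-Free Inference in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

Darwiche's differential approach compiles a Bayesian network into an arithmetic circuit and estimates the rounding error from the circuit's partial derivatives. We show that keeping this estimate small forces size exponential in treewidth, in three settings. Our circuits may subtract, use arbitrary real constants and have non-multilinear nodes, but they may not divide or branch. First, let the parameters be symbolic and let the estimate be within some finite factor of the output on all inputs in $[0,1]$. Then a network of treewidth $w$ with $n$ variables of $d$ values needs $d^{w+1}$ multiplications, so the jointree is optimal up to a factor $n$. Second, for fixed parameters bounded away from zero, bounded degree and soft evidence, size times error amplification is exponential in the treewidth of the graph of non-negligible dependencies. Third, for certain networks of exclusive-or gates, every subexponential circuit of degree $O(n)$ loses $\Omega(nb)$ bits to worst-case rounding on some soft evidence in $[2^{-b},1]$, once $b$ exceeds a constant. No complexity assumption is used.

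## 1. INTRODUCTION

A Bayesian network determines a polynomial whose value is the probability of evidence and whose derivatives give the posterior marginals [Darwiche 2003]. For a network with $n$ variables and treewidth $w$, a jointree yields an arithmetic circuit of size $O(n\exp(w))$ for this polynomial. Darwiche defines the circuit complexity of a network as the size of its smallest circuit. He also observes, following [Iri 1984], that the derivatives of a circuit give a first-order bound on its rounding error.

We ask how far the jointree can be improved without giving up that error bound. Three lines of earlier work bear on the question.

The first concerns *monotone* circuits, which have no negative constants [Jerrum and Snir 1982]. Here treewidth is known to be an obstacle. It gives the exact exponent for homomorphism polynomials [Komarath et al. 2022], and it gives exponential lower bounds for compiling bounded-degree monotone CNFs and parity constraints [Amarilli et al. 2020; de Colnet and Mengel 2021]. Le [2026] proves such bounds for a family of positive distributions on grids. These proofs use the absence of cancellation.

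The second concerns *unrestricted* circuits, for which treewidth is not an obstacle. Subtraction gives exponential savings on planar instances [Valiant 1980]. The recent refutation of the counting exponential time hypothesis goes much further. It gives circuits of size $2^{O(n/\sqrt{\log n})}$ for the generating polynomial of any bounded-width CNF with $n$ variables and $O(n)$ clauses, whatever its treewidth [arXiv:2612.34699, Corollary 37]. A lower bound of $2^{\Omega(w)}$ therefore needs some hypothesis on the circuit.

The third limits the *amount* of cancellation. Miller [1975] showed that strong stability requirements force cubic matrix multiplication; for recent work on the cost of precision, see [arXiv:2612.21447]. Demmel et al. [2008] study which polynomials can be evaluated accurately. Raz and Yehudayoff [2011] prove lower bounds for multilinear formulas with limited cancellation. Sheshadri [2026] proves bounds that charge for the height of constants, for polynomials obtained from the time hierarchy.

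We show that Darwiche's error bound is itself a sufficient hypothesis. This takes the treewidth bounds beyond monotone and multilinear circuits, and it shows that the new subexponential circuits cannot in general be replaced by stable division-free ones. Our main tool is an identity that expresses the output of any circuit through the derivatives at its multiplication nodes. It replaces the parse trees used in monotone proofs.

Section 2 defines the error measure and Section 3 presents the identity. Section 4 gives the lower bounds on size, together with an example in which stable circuits are exponentially smaller than monotone ones. Section 5 gives the lower bound on precision, and Section 6 concludes. Proofs are in the appendix.

## 2. ROUNDING ERRORS IN ARITHMETIC CIRCUITS

This section fixes the circuit model and the measure of stability.

### 2.1 Technical preliminaries

The *network polynomial* of a Bayesian network is

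$$f=\sum_{\mathbf x}\ \prod_{x\mathbf u\sim\mathbf x}\lambda_x\,\theta_{x|\mathbf u}.$$

The sum is over complete instantiations, and the product is over the family instantiations compatible with $\mathbf x$. The parameters $\theta_{x|\mathbf u}$ form the conditional probability tables (CPTs). They are *symbolic* if they are inputs of the circuit, and *fixed* if they have been replaced by numbers. Ordinary evidence sets each indicator $\lambda_x$ to 0 or 1, while *soft evidence* gives it any value in $[0,1]$. The treewidth and the maximum degree of a network are those of its moral graph.

A *circuit* is a rooted directed acyclic graph of addition and multiplication nodes of any fan-in. We allow each leaf to be any real affine function of the inputs. A circuit is *monotone* if its leaves have no negative coefficients. Its *size* is its number of edges. Its *degree* is the formal degree of its root: constant leaves have degree 0, other leaves have degree 1, additions take the maximum, and multiplications take the sum.

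We use the same letter for a node and for the polynomial it computes. A *product node* is a multiplication node with at least two children that compute non-constant polynomials.

For a circuit with output $f$, write $a_v=\partial f/\partial v$ for the polynomial that Darwiche's downward pass computes at node $v$. It is 1 at the root, and elsewhere

$$a_u=\sum_{\text{edges }(v,u)}a_v\,\frac{\partial v}{\partial u}.\tag{1}$$

Here $v$ is a parent of $u$. The factor $\partial v/\partial u$ is 1 if $v$ is an addition, and is the product of the other children if $v$ is a multiplication.

### 2.2 The amplification of a circuit

In the standard model of rounding, the value of each internal node $v$ is multiplied by $1+\delta_v$, where the $\delta_v\in[-\epsilon,\epsilon]$ are arbitrary. To first order, the output changes by $\sum_v\delta_vt_v$, where

$$t_v=v\,\frac{\partial f}{\partial v}.$$

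The bound of [Darwiche 2003, Section 4.3], with the absolute values that signed circuits require, is $\epsilon\sum_v|t_v|$. We charge only the product nodes, which makes our lower bounds stronger.

**Definition 1.** The *amplification* of a circuit on a set $\Omega$ of inputs is the least $\kappa$ such that

$$\sum_{\text{product nodes }p}|t_p|\le\kappa f\quad\text{throughout }\Omega.$$

It is infinite if no such $\kappa$ exists. Unless stated otherwise, every input ranges over $[0,1]$.

Large amplification implies large errors in the standard model, and not only to first order. Perturb a single product node $p$ in a circuit of degree $D$. The change in the output is a polynomial in $\delta_p$ of degree at most $D$, with derivative $t_p$ at zero. By Bernstein's inequality,

$$\text{some }|\delta_p|\le\epsilon\text{ changes the output by at least }\epsilon|t_p|/D.\tag{2}$$

In particular, a circuit with infinite amplification has unbounded relative error for every $\epsilon>0$.

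We may substitute affine functions for the inputs of a circuit. This creates no product nodes, and it makes the same substitution in each $t_p$. We may also scale the output by a positive constant without changing the amplification.

Our results on soft evidence therefore apply to ordinary evidence on sensors with symbolic CPTs. Give each variable $X$ a binary child $Y$, observe $y$, and substitute $\theta_{y|x}=\lambda_x$ and $\theta_{\bar y|x}=1-\lambda_x$.

## 3. WHAT THE DERIVATIVES REVEAL ABOUT A CIRCUIT

Definition 1 places no constraint on a node whose derivative vanishes. For example, consider $xv+uy-uv$, where $u$ and $v$ are subcircuits that compute $x$ and $y$. The output is $xy$, and $a_u=a_v=0$. The two subcircuits can cancel arbitrarily without affecting the amplification. We therefore avoid arguing node by node, and use a global identity.

### 3.1 An identity for the downward pass

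**Theorem 1.** *Let $L$ be a linear map on polynomials that sends every affine function to zero. For every circuit with output $f$,*

$$Lf=\sum_p a_p\Big(L(u_1\cdots u_r)-\sum_{i=1}^r L(u_i)\prod_{j\ne i}u_j\Big),\tag{3}$$

*where $p$ ranges over the product nodes and $u_1,\dots,u_r$ are the children of $p$.*

This is the classical linearization of rounding errors [Linnainmaa 1976; Iri 1984], applied to an artificial error: the failure of $L$ to obey the product rule. A node with $t_p=0$ contributes nothing to (3).

As an example, take a monotone circuit whose output is homogeneous of degree $m$. Nothing cancels, so each nonzero $t_p$ is homogeneous, and so are its factors. Let $L$ multiply each monomial of degree $k$ by $\max(k-1,0)$. Then (3) reads

$$(m-1)f=\sum_p(r_p-1)\,t_p,$$

where $r_p\ge2$ is the number of non-constant children of $p$. Such a circuit therefore has amplification at most $m-1$. This covers the circuits embedded in jointrees.

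### 3.2 Decomposing a polynomial along wide cuts

Suppose the inputs are divided into $m$ *groups*. A polynomial is *set-multilinear* in a set $U$ of groups if each of its monomials is a product of one input from each group in $U$. A network polynomial is set-multilinear when the indicators of each variable form a group, as do the entries of each symbolic CPT.

**Definition 2.** A *layout* of a graph $H$ assigns to each vertex $z$ a set $\tau(z)$ of at least two groups, so that adjacent vertices receive intersecting sets. A partition of the groups *splits* $z$ if no single block contains $\tau(z)$. Blocks may be empty.

**Lemma 1.** *Given a layout of a graph of treewidth $w$, there is a function $\ell$ from sets of groups to $\{0,1\}$ with the following properties. It is 0 on sets of size at most one, and 1 on the set of all groups. For every partition $(U_0,\dots,U_r)$, the number*

$$J(U_0,\dots,U_r)=\ell(U_1\cup\dots\cup U_r)-\sum_{i=1}^r\ell(U_i)$$

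*is 0 or 1, and it is 1 only if the partition splits at least $w+1$ vertices.*

Let $L_\ell$ be the linear map that multiplies each monomial by $\ell(U)$, where $U$ is the set of groups that occur in the monomial. Using $L_\ell$ in Theorem 1 gives the following.

**Theorem 2.** *Let $f$ have nonnegative coefficients and be set-multilinear in all $m$ groups. Fix a layout of a graph of treewidth $w$. If a circuit with $s$ product nodes and finite amplification $\kappa$ computes $f$, then $f$ is a sum of at most $s$ polynomials $T$, each of which satisfies:*

1. *$T$ is the degree-$m$ part of some $t_p$.*
2. *$T=g_0g_1\cdots g_r$, where $g_i$ is set-multilinear in $U_i$ and $(U_0,\dots,U_r)$ is a partition that splits at least $w+1$ vertices.*
3. *Each coefficient of $T$ is, in absolute value, at most $\kappa$ times the corresponding coefficient of $f$.*

## 4. LOWER BOUNDS ON CIRCUIT SIZE

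Darwiche distinguishes circuits that use only the graph of a network from circuits that also use its numbers. We treat these in turn.

### 4.1 Symbolic parameters

A *table system* is a list of tables $\phi_1,\dots,\phi_m$ over sets of variables $\mathbf S_1,\dots,\mathbf S_m$, in which every variable occurs in at least two tables. The entries are distinct inputs, and the polynomial of the system is

$$Z=\sum_{\mathbf x}\prod_j\phi_j(\mathbf x_{\mathbf S_j}).$$

The graph of the system joins two variables if they share a table.

**Theorem 3.** *Suppose the graph of a table system has treewidth $w$, and every variable has at least $d$ values. Every circuit that computes $Z$ with finite amplification has at least $d^{w+1}$ product nodes.*

The amplification may depend on the circuit in any way, provided it is finite. The next corollary applies the theorem to networks, including two cases in which stability is required only for normalized CPTs.

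**Corollary 1.** *Consider a circuit for a network polynomial with symbolic parameters.*

(a) *Let the network have treewidth $w$ and $d$ values per variable. Finite amplification requires $d^{w+1}$ product nodes.*

(b) *For the same network with $d\ge3$, finite amplification over normalized CPTs and soft evidence requires $(d-1)^{w+1}$ product nodes.*

(c) *Let the network consist of binary leaves and $d$-valued roots, each root having at least two children. Let $w$ be the treewidth of the graph that joins roots with a common child. Finite amplification over normalized CPTs, for the single observation that all leaves are true, requires $d^{w+1}$ product nodes.*

An optimal jointree has at most $n$ clusters of at most $w+1$ variables. Its embedded circuit thus has at most $nd^{w+1}$ multiplication nodes, and amplification at most $2n-1$. Part (a) is therefore tight up to a factor $n$ for every network.

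### 4.2 Fixed parameters

When the parameters are fixed, the moral graph may overstate the dependencies, since a CPT can ignore a parent. We count only dependencies that are present in at least one context.

**Definition 3.** For $\gamma>0$, variables $X$ and $Y$ are *$\gamma$-coupled* if there are values $x,x',y,y'$ and an instantiation $\mathbf z$ of all other variables such that

$$Pr(x,y,\mathbf z)\,Pr(x',y',\mathbf z)\ge(1+\gamma)\,Pr(x,y',\mathbf z)\,Pr(x',y,\mathbf z).$$

**Theorem 4.** *Let a network have maximum degree $\Delta$ and fixed parameters that are all at least $\delta>0$. Suppose its graph of $\gamma$-coupled pairs has treewidth $w\ge1$. If a circuit with $s$ product nodes computes its polynomial with amplification $\kappa$ over soft evidence, then*

$$s\kappa\ge e^{c(w+1)},\qquad c=\frac{\delta^{2\Delta(\Delta+1)}\big(1-(1+\gamma)^{-1/2}\big)}{\Delta^4+1}.$$

The theorem permits equal parameters and context-specific independence. For constant $\Delta,\delta,\gamma$ and amplification $2^{o(w)}$, these forms of local structure still leave the size exponential in the treewidth of the coupled pairs.

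### 4.3 Stable circuits can be much smaller than monotone ones

One might suspect that small amplification is just monotonicity in another form. The following example shows otherwise.

Let $G$ be a cubic graph on $n\ge16$ vertices whose edges are partitioned into perfect matchings $M_1,M_2,M_3$. Take a fair binary root $X_v$ for each vertex, and let hidden deterministic nodes compute

$$q_i=\sum_{uv\in M_i}x_ux_v \bmod 2.$$

Add a leaf that is true with probability $\varphi(\mathbf x)=0.9$ if $q_1=q_2=q_3$, and $\varphi(\mathbf x)=0.1$ otherwise. Observing this leaf and setting the hidden indicators to 1 leaves the polynomial

$$f=2^{-n}\sum_{\mathbf x}\varphi(\mathbf x)\prod_v\lambda_{v,x_v}.$$

**Theorem 5.** *This polynomial has a circuit of size $O(n)$ with one subtraction and amplification at most $17n$. If $G$ has treewidth $w$, every monotone circuit for it has at least $2^{w/96}/10$ product nodes.*

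Bipartite cubic expanders give $w=\Omega(n)$. The use of three matchings, any two of which are easy, appears in [Arenas et al. 2026]. Quadratic forms on expanders were used for monotone lower bounds in [Chattopadhyay et al. 2021]. The point of the present variant is that the subtraction shrinks each coefficient by a factor of at most nine.

## 5. LOWER BOUNDS ON PRECISION

Theorems 3 and 4 use inputs arbitrarily close to zero. We now keep all inputs in a fixed range $[2^{-b},1]$. Every circuit has finite amplification there, so Theorem 2 is unavailable, but Theorem 1 still applies.

### 5.1 Parity networks

Let $G$ be a 3-connected cubic graph with $n$ edges, and choose a rooted spanning tree. The *parity network* of $G$ has one binary variable for each edge. Edges outside the tree are independent fair coins. The tree edge from a vertex to its parent is the exclusive-or of the other two edges at that vertex. This is a digital circuit with random inputs, the kind of network for which Darwiche reports large gains from local structure.

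The distribution is uniform on the set $\mathcal C$ of assignments with even parity at every vertex. Hence

$$f_G=\frac1{|\mathcal C|}\sum_{\mathbf x\in\mathcal C}\prod_e\lambda_{e,x_e}.$$

Known constructions give small circuits for $f_G$. If $G$ is planar, then $f_G$ is a constant multiple of a Pfaffian [Fisher 1966; Kasteleyn 1967]. It then has polynomial-size circuits [Mahajan et al. 2004], although the treewidth can be of order $\sqrt n$. For every $G$, the polynomial $|\mathcal C|f_G$ is the generating polynomial of a 3-CNF with $2n$ variables and $O(n)$ clauses, so it has circuits of size $2^{O(n/\sqrt{\log n})}$ [arXiv:2612.34699]. In both cases, homogenization reduces the degree of the circuit to $n$ at the cost of a factor $O(n^2)$ in size.

### 5.2 The cost of a small circuit

**Theorem 6.** *Let $G$ be a 3-connected cubic graph with $n$ edges and treewidth $w$. Let a circuit of degree $D$ and size less than $2^{w/50}/(3n)$ compute $f_G$. For every $b\ge1$, there are a product node $p$ and an input $\lambda\in[2^{-b},1]^{2n}$ such that*

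$$|t_p(\lambda)|\ \ge\ 2^{\,wb/144-27D}\,f_G(\lambda).$$

There are 3-connected cubic graphs with $w=\Omega(n)$, for example random ones. For these, Theorem 6 and (2) give the following.

**Corollary 2.** *Fix $\alpha>0$ and $B\ge1$. Let $G$ be as above, with $w\ge\alpha n$, and let $n$ and $b$ exceed constants that depend on $\alpha$ and $B$. Suppose a circuit for $f_G$ has degree at most $Bn$ and size at most $2^{\alpha n/100}$. If it guarantees relative error at most 1 on $[2^{-b},1]^{2n}$ in the standard model, then*

$$\log_2(1/\epsilon)\ge\alpha nb/288.$$

For comparison, a jointree circuit for these networks needs only $O(\log n)$ bits of relative precision for this guarantee, whatever $b$ is. If the inputs are multiples of $2^{-b}$, the exact answer has only $O(nb)$ bits. A subexponential circuit of linear degree must therefore carry, up to a constant factor, as many digits as the exact answer has.

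## 6. CONCLUSION

The derivatives that bound a circuit's rounding error also bound its size. With symbolic parameters, finite amplification on the unit cube forces as many multiplications as the largest cluster of an optimal jointree has instantiations. Exponential bounds persist for fixed parameters under the hypotheses of Theorem 4. For parity networks on expanders, circuits of linear degree must choose between exponential size and $\Omega(nb)$ bits of precision.

The results do not cover division, branching, or methods that exploit the exact rounding rules of a number format. They also do not cover circuits with all parameters fixed that need to be stable only on 0/1 evidence. Theorem 6 gives no information once the degree is large compared with $wb$.

## REFERENCES

Amarilli, A., Capelli, F., Monet, M., and Senellart, P. 2020. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems 64*.

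Arenas, M., Broadrick, O., Liew, V., and Van den Broeck, G. 2026. d-DNNF is not polynomially closed under negation. arXiv:2612.32138.

arXiv:2612.21447. 2026. Precision complexity of algebraic computation: From border rank to quantization and dropout.

arXiv:2612.34699. 2026. A refutation of #ETH via ring CSPs, and its algorithmic consequences.

Benítez, C., Sarantopoulos, Y., and Tonge, A. 1998. Lower bounds for norms of products of polynomials. *Mathematical Proceedings of the Cambridge Philosophical Society 124*.

Chattopadhyay, A., Datta, R., and Mukhopadhyay, P. 2021. Lower bounds for monotone arithmetic circuits via communication complexity. In *Proceedings of STOC*.

Darwiche, A. 2003. A differential approach to inference in Bayesian networks. *Journal of the ACM 50*, 3.

de Colnet, A. and Mengel, S. 2021. Characterizing Tseitin-formulas with short regular resolution refutations. In *Proceedings of SAT*.

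Demmel, J., Dumitriu, I., Holtz, O., and Koev, P. 2008. Accurate and efficient expression evaluation and linear algebra. *Acta Numerica 17*.

Fisher, M. E. 1966. On the dimer solution of planar Ising models. *Journal of Mathematical Physics 7*.

Iri, M. 1984. Simultaneous computation of functions, partial derivatives and estimates of rounding errors. *Japan Journal of Applied Mathematics 1*.

Jerrum, M. and Snir, M. 1982. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM 29*.

Jukna, S. and Seiwert, H. 2020. Approximation limitations of pure dynamic programming. *SIAM Journal on Computing 49*.

Kasteleyn, P. W. 1967. Graph theory and crystal physics. In *Graph Theory and Theoretical Physics*. Academic Press.

Komarath, B., Pandey, A., and Rahul, C. S. 2022. Monotone arithmetic complexity of graph homomorphism polynomials. In *Proceedings of ICALP*.

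Le, A. T. 2026. Continuous noisy-loop models. arXiv:2611.24213.

Linnainmaa, S. 1976. Taylor expansion of the accumulated rounding error. *BIT 16*.

Mahajan, M., Subramanya, P. R., and Vinay, V. 2004. The combinatorial approach yields an NC algorithm for computing Pfaffians. *Discrete Applied Mathematics 143*.

Miller, W. 1975. Computational complexity and numerical stability. *SIAM Journal on Computing 4*.

Raz, R. and Yehudayoff, A. 2011. Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. *Journal of Computer and System Sciences 77*.

Seymour, P. D. and Thomas, R. 1993. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory B 58*.

Sheshadri, K. 2026. Coefficient-space computation and arithmetic tensor complexity. arXiv:2612.00999.

Valiant, L. G. 1980. Negation can be exponentially powerful. *Theoretical Computer Science 12*.

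## APPENDIX

## A. PROOFS OF THEOREMS

### Proof of Theorem 1

For each node $v$, let

$$R_v=Lv-\sum_{\text{edges }(v,u)}\frac{\partial v}{\partial u}\,Lu,$$

where $u$ ranges over the children of $v$. Collecting the terms that contain each $Lu$ gives

$$\sum_va_vR_v=\sum_u\Big(a_u-\sum_{\text{edges }(v,u)}a_v\frac{\partial v}{\partial u}\Big)Lu.$$

By (1), the bracket is 1 at the root and 0 elsewhere, so the sum equals $Lf$.

Since $L$ is linear and kills affine functions, $R_v=0$ at leaves, at additions, and at multiplications with at most one non-constant child. The remaining terms are those of (3). □

### Proof of Lemma 1

By [Seymour and Thomas 1993], a graph of treewidth $w$ has a *bramble* of order $w+1$. This is a family of nonempty connected vertex sets with two properties: any two members intersect or are joined by an edge, and no set of at most $w$ vertices meets every member.

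For a member $B$, let $\tau(B)=\bigcup_{z\in B}\tau(z)$. Each $\tau(B)$ has at least two elements, and any two of these sets intersect. Put $\ell(U)=1$ exactly when $U$ contains some $\tau(B)$. Then $\ell$ has the required values on small sets and on the full set. It is monotone and cannot equal 1 on two disjoint sets, so $J\in\{0,1\}$.

Suppose a partition splits at most $w$ vertices, and choose a member $B$ that avoids them. Each $\tau(z)$ with $z\in B$ lies in one block, and adjacent vertices use the same block. Since $B$ is connected, $\tau(B)\subseteq U_i$ for some $i$. If $i\ge1$, both terms in the definition of $J$ equal 1. If $i=0$, both equal 0. □

### Proof of Theorem 2

For $\lambda$ in the unit cube and $0<\sigma\le1$, we have

$$\sum_p|t_p(\sigma\lambda)|\le\kappa\,\sigma^mf(\lambda).$$

Letting $\sigma\to0$ shows that $t_p$ has no terms of degree below $m$, and that its degree-$m$ part $T_p$ satisfies $|T_p|\le\kappa f$ on the cube.

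Setting any one group to zero makes $f$ vanish, and hence makes $T_p$ vanish. Every monomial of $T_p$ therefore meets every group. As its degree is $m$, the polynomial $T_p$ is set-multilinear. Now set one input in each group to 1 and the others to 0. The inequality $|T_p|\le\kappa f$ at these points is property 3.

Suppose $T_p\ne0$. Then it is the lowest homogeneous part of $t_p=a_pu_1\cdots u_r$. So $T_p=g_0g_1\cdots g_r$, where $g_0,g_1,\dots,g_r$ are the lowest homogeneous parts of $a_p,u_1,\dots,u_r$. Since $T_p$ is homogeneous of degree 1 in each group, each factor is homogeneous in that group, and exactly one factor has degree 1 in it. Thus $g_i$ is set-multilinear in $U_i$ for some partition $(U_0,\dots,U_r)$.

Apply Theorem 1 with $L=L_\ell$ and take the degree-$m$ part of both sides. The left side is $f$. Since $L_\ell$ only rescales monomials, a node with $T_p=0$ contributes nothing in degree $m$. Any other node contributes

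$$g_0\Big(L_\ell(g_1\cdots g_r)-\sum_{i=1}^rL_\ell(g_i)\prod_{1\le j\le r,\ j\ne i}g_j\Big)=J(U_0,\dots,U_r)\,T_p.$$

Hence $f$ is the sum of those $T_p$ for which $J=1$. Lemma 1 gives property 2. □

### Proof of Theorem 3

Let the groups be the tables, and let $\tau(X)$ be the set of tables that contain $X$. This is a layout of the graph of the system.

Take a nonzero summand $T=g_0\cdots g_r$ from Theorem 2. The factors use disjoint inputs, so any choice of one monomial from each factor gives a monomial of $T$. By property 3, it is also a monomial of $Z$, so its table entries agree on every variable.

If $X$ is split, it occurs in tables belonging to two different factors. Their monomials can be chosen independently, so all monomials of $T$ assign the same value to $X$. At least $w+1$ variables are fixed in this way. Thus $T$ contains at most a fraction $d^{-(w+1)}$ of the monomials of $Z$. Every monomial of $Z$ occurs in some summand, so $s\ge d^{w+1}$. □

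### Proof of Corollary 1

(a) The CPTs and the indicator tables form a table system whose graph is the moral graph.

(b) Reserve one value of each variable and set its indicator to zero. For an unreserved value $x$, substitute $\theta_{x|\mathbf u}=\phi(x\mathbf u)/d$ if $\mathbf u$ contains no reserved value, and $\theta_{x|\mathbf u}=1/d$ otherwise. Give the reserved value the remaining probability. This substitution is affine and produces normalized CPTs whenever the $\phi$ lie in $[0,1]$. The output is a positive multiple of the polynomial of a table system with the same graph and $d-1$ values per variable.

(c) Give the roots uniform priors, enter the observation, and substitute $\theta_{\bar y|\mathbf u}=1-\theta_{y|\mathbf u}$. The output is a positive multiple of the polynomial of the table system on the roots with entries $\theta_{y|\mathbf u}$.

Theorem 3 applies in each case. □

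### Proof of Theorem 4

We may assume that $\kappa$ is finite. Let $H$ be the graph of coupled pairs, with isolated vertices removed. It is a subgraph of the moral graph. Use one group for each network variable, and let $\tau(X)$ consist of $X$ and its neighbors in $H$.

Take a summand $T$ from Theorem 2, and write $T(\mathbf x)$ for its coefficient at instantiation $\mathbf x$. The function $\nu(\mathbf x)=|T(\mathbf x)|/\kappa$ is a product of functions of the blocks, and $\nu\le Pr$. We will show that

$$\sum_{\mathbf x}\nu(\mathbf x)\le e^{-c(w+1)}.\tag{4}$$

The theorem then follows, because the coefficients of $f$ sum to 1.

*Choosing separated pairs.* Each split variable has an $H$-neighbor in another block. A ball of radius 4 in the moral graph has at most $\Delta^4+1$ vertices. We can therefore choose greedily $k\ge(w+1)/(\Delta^4+1)$ split variables $X_1,\dots,X_k$ at pairwise moral distance at least 5. For each $X_i$, choose a coupled variable $Y_i$ in another block.

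Let $\mathbf Z_i$ be the set of other moral neighbors of $X_i$ and $Y_i$. It has at most $2\Delta-2$ elements, and the sets $\{X_i,Y_i\}\cup\mathbf Z_i$ are disjoint. If $\mathbf z$ instantiates all variables outside the pairs, then

$$Pr(x_1,y_1,\dots,x_k,y_k,\mathbf z)=Pr(\mathbf z)\prod_i\pi_i(x_i,y_i),$$

where each distribution $\pi_i$ depends on $\mathbf z$ only through $\mathbf z_i$.

Put $\beta=\delta^{\Delta+1}$. Each value of a variable has probability at least $\beta$ given all other variables. Indeed, this probability is a product of at most $\Delta+1$ parameters, divided by a normalizing sum that is at most 1. By averaging, the same bound holds given any subset of the other variables. In particular, $\pi_i\ge\beta^2$.

*One pair.* Let $\rho_i(\mathbf z_i)$ be the supremum of $\sum_{x,y}g(x)h(y)$ over nonnegative $g,h$ with $g(x)h(y)\le\pi_i(x,y)$ for all $x,y$. Clearly $\rho_i\le1$. Suppose that $\mathbf z_i$ agrees with a fixed witness for the coupling of $X_i$ and $Y_i$. For the witnessing values,

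$$g(x)h(y)\cdot g(x')h(y')=g(x)h(y')\cdot g(x')h(y)\le\frac{\pi_i(x,y)\,\pi_i(x',y')}{1+\gamma}.$$

At one of $(x,y)$ and $(x',y')$, the product $gh$ is then at most $(1+\gamma)^{-1/2}\pi_i$. So $\rho_i\le1-c_0$, where $c_0=\beta^2\big(1-(1+\gamma)^{-1/2}\big)$.

*All pairs.* Fix $\mathbf z$ and sum $\nu$ over the pairs, one pair at a time. With the other variables fixed, the current function has the form $g(x_i)h(y_i)$, because $X_i$ and $Y_i$ lie in different blocks. Summing over the pair replaces the factor $\pi_i$ in the upper bound by $\rho_i$, and the result is again a product over the blocks. Consequently

$$\sum_{\mathbf x}\nu(\mathbf x)\le\sum_{\mathbf z}Pr(\mathbf z)\prod_i\rho_i(\mathbf z_i).$$

Given $\mathbf Z_1,\dots,\mathbf Z_{i-1}$, the set $\mathbf Z_i$ agrees with its witness with probability at least $\beta^{2\Delta-2}$. The right side is therefore at most $(1-c_0\beta^{2\Delta-2})^k$, which gives (4). □

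### Proof of Theorem 5

*Upper bound.* If the $q_i$ are not all equal, then exactly two pairs of them differ. Thus $f=P-N$, where

$$P=0.9\cdot2^{-n}\prod_v(\lambda_{v,0}+\lambda_{v,1}),\qquad N=0.4\cdot2^{-n}\sum_{i<j}\ \sum_{\mathbf x:\,q_i\ne q_j}\ \prod_v\lambda_{v,x_v}.$$

Each $M_i\cup M_j$ is a disjoint union of cycles. Scan the cycles in turn, remembering the first and the latest value on the current cycle and the running parity of $q_i+q_j$. This gives a monotone circuit of size $O(n)$ for each inner sum. Since $P+N\le17f$ coefficient by coefficient, the bound of Section 3.1 gives amplification at most $17(n-1)$.

*Lower bound.* We first note that a 0/1 matrix with $e$ ones, and at most two in each row and column, has rank at least $e/4$ over $\mathbb F_2$. To see this, repeatedly choose a nonzero row and delete the columns it meets. Each step removes at most four ones, and the chosen rows are independent.

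Put $\chi_{ij}=(-1)^{q_i+q_j}$ and $\psi=\chi_{12}+\chi_{13}+\chi_{23}$. Then $\psi=3$ if the $q_i$ are all equal, and $\psi=-1$ otherwise.

The adjacency matrix of $M_i\cup M_j$ has rank at least $n/2$. The usual bound on the bias of a quadratic form gives $|\mathbb E\chi_{ij}|\le2^{-n/4}\le1/16$ for uniform $\mathbf x$. So the $q_i$ are all equal with probability $\pi=(1+\mathbb E\psi)/4\ge0.2$, and

$$\mathbb E[\varphi\cdot(\psi-1)]=2\pi-0.2\ge0.2.\tag{5}$$

Apply Theorem 2 to a monotone circuit, with $\tau(v)$ the closed neighborhood of $v$ in $G$. The summands are nonnegative and add up to $f$, so their coefficients satisfy $0\le T(\mathbf x)\le2^{-n}$.

For each $T$, at least $w/2$ edges join different blocks. Assigning the blocks at random to two sides shows that some two-sided partition cuts at least $w/4$ edges, and $T$ factors across it. Some $M_i$ contains at least $w/12$ of these edges.

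For both $j\ne i$, the matrix of cut edges of $M_i\cup M_j$ then has rank $\rho\ge w/48$. Viewed as a matrix indexed by the assignments to the two sides, $\chi_{ij}$ is a Hadamard matrix of order $2^\rho$, with rows and columns uniformly repeated and multiplied by signs. Its spectral norm is $2^{(n-\rho)/2}$. The coefficient vector of $T$ has Euclidean norm at most $2^{-n/2}$, so

$$\Big|\sum_{\mathbf x}T(\mathbf x)\chi_{ij}(\mathbf x)\Big|\le2^{-w/96}.$$

The third character is at most 1, so $\sum_{\mathbf x}T(\mathbf x)(\psi(\mathbf x)-1)\le2\cdot2^{-w/96}$. Summing over the at most $s$ summands and using (5) gives $s\ge2^{w/96}/10$. □

### Proof of Theorem 6

We need an inequality for products of polynomials that does not depend on the number of variables. Inequalities of this kind are classical; see [Benítez et al. 1998]. We prove the version we use.

**Lemma 2.** *Let $g,h,h'$ be nonzero real polynomials in $k$ variables whose product has degree at most $D$. The product of any coefficient of $g$, any coefficient of $h$ and any coefficient of $h'$ has absolute value at most $2^{22D}\max_{[0,1]^k}|ghh'|$.*

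*Proof.* For a nonzero univariate polynomial $q$, let $M(q)=\exp\int_0^1\ln|q(\sigma)|\,d\sigma$. This quantity is multiplicative, and is at most $\max_{[0,1]}|q|$.

For every complex $r$, we have $M(\sigma-r)\ge M(\sigma-\frac12)=1/(2e)$ and $M(\sigma-r)\ge|r|-1$. Use the first bound when $|r|\le2$ and the second otherwise. This gives $|\sigma_0-r|\le40\,M(\sigma-r)$ for all complex $\sigma_0$ with $|\sigma_0|\le5$. Factoring $q$, we obtain

$$|q(\sigma_0)|\le40^{\deg q}M(q)\qquad(|\sigma_0|\le5).\tag{6}$$

Write $\|g\|$ for the maximum of $|g|$ on the cube. Restrict $g$ and $h$ to the segment joining points at which they attain their maxima. Then (6) gives $\|g\|\,\|h\|\le40^{\deg(gh)}\|gh\|$. Two applications yield

$$\|g\|\,\|h\|\,\|h'\|\le40^{2D}\|ghh'\|.$$

Next let $o$ be the center of the cube and let $y\in[-2,2]^k$. The point $o+\sigma(y-o)/5$ lies in the cube for $\sigma\in[0,1]$. Taking $\sigma_0=5$ in (6) gives $|g(y)|\le40^{\deg g}\|g\|$.

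If $y+iy'$ lies in the complex unit polydisc, then $y+\sigma y'\in[-2,2]^k$ for $\sigma\in[0,1]$. Taking $\sigma_0=i$ gives $|g(y+iy')|\le40^{2\deg g}\|g\|$. By Cauchy's estimate, this also bounds every coefficient of $g$.

The same holds for $h$ and $h'$. The total factor is at most $40^{4D}\le2^{22D}$. □

We now prove the theorem. Let $S$ be the size of the circuit. Note that $S\le2^n$ and $D\ge n$.

Replace each multiplication by a chain of binary multiplications. Every node in a chain has the same polynomial $t$ as the node it replaces, and it is a product node only if that node was one. The degree is unchanged, and there are at most $S$ product nodes. Downward induction on (1) shows that $\deg a_v$ is at most $D$ minus the formal degree of $v$, so $\deg t_p\le D$.

Put $\eta=2^{-b}$, and let $K$ be the maximum of $|t_p|/f_G$ over all product nodes and all inputs in $[\eta,1]^{2n}$. Suppose for a contradiction that

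$$K<2^{\,wb/144-27D}.\tag{7}$$

*Step 1: Assigning instantiations to nodes.* Substitute $\lambda=\eta+\xi/2$ in every coordinate, and regard all polynomials as polynomials in $\xi$. The cube $\xi\in[0,1]^{2n}$ maps into $[\eta,1]^{2n}$. For a set $U$ of edges, let $g[\mathbf x_U]$ denote the coefficient of $\prod_{e\in U}\xi_{e,x_e}$ in $g$.

Use one group for each edge, and let $\tau(z)$ be the three edges at vertex $z$. This is a layout of $G$. Apply Theorem 1, with $L_\ell$ acting on monomials in $\xi$. For $\mathbf x\in\mathcal C$, comparing the coefficients of $\prod_e\xi_{e,x_e}$ gives

$$\frac{2^{-n}}{|\mathcal C|}=\sum_{p=uv}\ \sum_{(U_0,U_1,U_2)}J(U_0,U_1,U_2)\ a_p[\mathbf x_{U_0}]\,u[\mathbf x_{U_1}]\,v[\mathbf x_{U_2}].$$

The left side is at least $4^{-n}$, and the right side has at most $3^nS\le6^n$ terms. Choose a term of absolute value at least $2^{-5n}$. By Lemma 1, its partition splits at least $w+1$ vertices.

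Say that a set of edges *cuts* a vertex if it contains one or two of the edges at that vertex. Each split vertex is cut by at least two blocks. Hence some block $A_{\mathbf x}=U_i$ cuts at least $2w/3$ vertices.

Classify $\mathbf x$ by the node $p$, the index $i$ and the size $|A_{\mathbf x}|\in\{1,\dots,n\}$. Some class $\mathcal R$ satisfies

$$|\mathcal R|/|\mathcal C|\ \ge\ 1/(3nS)\ >\ 2^{-w/50}.\tag{8}$$

Let $g$ be the one of $a_p,u,v$ that corresponds to the index $i$, and let $h,h'$ be the other two. Each $\mathbf x\in\mathcal R$ has a partition $(A_{\mathbf x},B_{\mathbf x},B'_{\mathbf x})$ with

$$\big|g[\mathbf x_{A_{\mathbf x}}]\,h[\mathbf x_{B_{\mathbf x}}]\,h'[\mathbf x_{B'_{\mathbf x}}]\big|\ge2^{-5n}.$$

*Step 2: Exchanging one factor.* This step adapts the rectangle arguments used for approximating tropical circuits [Jukna and Seiwert 2020]. Lemma 2 takes the place of monotonicity.

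Choose $\mathbf y\in\mathcal R$ to maximize $|g[\mathbf y_{A_{\mathbf y}}]|$, and put $A=A_{\mathbf y}$. For every $\mathbf x\in\mathcal R$,

$$\big|g[\mathbf y_A]\,h[\mathbf x_{B_{\mathbf x}}]\,h'[\mathbf x_{B'_{\mathbf x}}]\big|\ge2^{-5n}.$$

Fix $\mathbf x\in\mathcal R$. Call the value $y_e$ *allowed* at each edge $e\in A$, and the value $x_e$ allowed at each edge $e\notin A_{\mathbf x}$. Set to zero the coordinates of $\xi$ that belong to all other values. The three coefficients above are unchanged.

Choose $\mathbf c\in\mathcal C$ with the fewest values that are not allowed, and let $j$ be their number. On the remaining face of the cube, $f_G\le\eta^j$, so $|ghh'|=|t_p|\le K\eta^j$. Lemma 2 gives

$$2^{-5n}\le2^{22D}K\,2^{-bj}.$$

By (7) and $D\ge n$, it follows that $j<w/144$.

No value is allowed at an edge of $A_{\mathbf x}\setminus A$, so this set has at most $j$ edges. Since $|A|=|A_{\mathbf x}|$, the same holds for $A\setminus A_{\mathbf x}$. Call an edge *bad* if it lies in $A\setminus A_{\mathbf x}$ or if its value in $\mathbf c$ is not allowed. There are at most $2j$ bad edges. On all other edges, $\mathbf c$ agrees with $\mathbf y$ inside $A$ and with $\mathbf x$ outside $A$.

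*Step 3: Counting.* At each vertex $z$ cut by $A$, one edge $e_z$ is alone on its side of the cut. Let $F$ be the set of these edges. It does not depend on $\mathbf x$, and $|F|\ge w/3$.

Suppose no bad edge meets $z$. Under $\mathbf y$, the edges at $z$ inside $A$ have parity $y_{e_z}$. Under $\mathbf x$, the edges at $z$ outside $A$ have parity $x_{e_z}$. Since $\mathbf c$ has even parity at $z$, we get $x_{e_z}=y_{e_z}$. At most $4j$ vertices meet a bad edge. Every $\mathbf x\in\mathcal R$ therefore differs from $\mathbf y$ on fewer than $w/36$ edges of $F$.

Let $G-F$ have $q$ components. If $q\ge2$, then 3-connectivity implies that at least three edges leave each component, so $3q\le2|F|$. Restoring $q-1$ suitable edges of $F$ makes the graph connected. In every case, then, there is a set $F'\subseteq F$ of $k\ge|F|/3\ge w/9$ edges that avoids some spanning tree.

A uniform element of $\mathcal C$ takes independent fair values on $F'$. Since $w/36\le k/4$, Hoeffding's inequality gives

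$$|\mathcal R|/|\mathcal C|\le e^{-k/8}\le e^{-w/72}\le2^{-w/50}.$$

This contradicts (8). □

### Proof of Corollary 2

For large $n$ we have $2^{\alpha n/100}<2^{w/50}/(3n)$, so Theorem 6 applies. By (2), relative error at most 1 requires

$$\epsilon\cdot2^{\,wb/144-27D}\le D\le2^D.$$

Hence $\log_2(1/\epsilon)\ge\alpha nb/144-28Bn$. This is at least $\alpha nb/288$ when $b\ge288\cdot28B/\alpha$. □
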